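# Identifying the distortion principle from Gamma losses: a Müntz criterion, finitely many prices and stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the distortion premia of Gamma losses with known parameters determine the distortion density. Among densities that lie in $\mathcal L^q$ for some $q>1$, this happens if and only if the distinct shape parameters have an infinite sum. The integrability assumption cannot be dropped. For a bounded set of shapes with infinite sum, finitely many of the prices determine a density exactly when it is a finite step function. For uniformly bounded densities whose prices are known up to a relative error $\delta$ at all shapes below a given level, the worst case $\mathcal L^1$ error has exact order $1/\log(1/\delta)$.

## 1 Introduction

An insurer who prices with the distortion principle (Denneberg 1990 [3]) quotes premia, but does not usually disclose the distortion. A *distortion density* is a nondecreasing probability density $h$ on $(0,1)$, considered up to null sets. We write $H(v)=\int_0^vh$. The premium of a loss distribution $F$ is
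$$\pi_h(F)=\int_0^1F^{-1}(v)\,h(v)\,dv .$$

**The inverse problem.** Escobar and Pflug 2018 [4] study the recovery of $h$ from premia. They show that $h$ is determined by the premia of all Bernoulli losses, and also by those of the power distributions. Their numerical experiment, however, uses samples from Gamma distributions, which neither result covers. Identifiability depends on the family: all normal distributions together reveal just one number, $\int\Phi^{-1}h$. We therefore ask which sets of Gamma distributions identify $h$.

A known scale only multiplies the premium, so we set it to one. Let $F_a$ be the Gamma distribution with shape $a$, and put
$$Q_a=F_a^{-1},\qquad \pi_f(a)=\int_0^1Q_a(v)f(v)\,dv .$$
The shape is the expected loss, and shapes add when independent contracts are pooled. Since $Q_a(v)\sim-\log(1-v)$ as $v\to1$, the premia are finite exactly on the class $\mathcal H$ of distortion densities with $\int h(v)|\log(1-v)|\,dv<\infty$. Let $\mathcal H_+\subset\mathcal H$ consist of those in $\mathcal L^q$ for some $q>1$. It contains the power, Wang, AV@R and piecewise constant densities. For $A\subset(0,\infty)$, let $\Sigma(A)=\sum_{a\in A}a$, the supremum of the finite partial sums.

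**Results.**

- The premia with shapes in $A$ identify the densities of $\mathcal H_+$ if and only if $\Sigma(A)=\infty$ (Theorem 1). This criterion fails on $\mathcal H$ (Proposition 4).
- Let $A$ be bounded with $\Sigma(A)=\infty$. Finitely many of these premia distinguish $h\in\mathcal H$ from all other densities if and only if $h$ is a finite step function. A Lipschitz estimate then holds at $h$ (Theorem 2).
- For uniformly bounded densities and shapes in an interval $(0,a^*)$, the $\mathcal L^1$ modulus of continuity with respect to relative price errors has order $1/\log(1/\delta)$ (Theorem 3).

**Earlier work.** Distortions are calibrated to prices in Gzyl and Mayoral 2008 [5] and Bannör and Scherer 2014 [2]. Liu et al. 2026 [8] identify a distortion within a finite candidate set by designing the losses. In our problem the losses are prescribed and the candidate set is infinite dimensional.

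For power distributions the quantiles are monomials, so the question reduces to the Müntz theorem (see Almira 2007 [1]). We borrow the classical use of Blaschke products from that theorem. To our knowledge, completeness of Gamma quantiles has not been studied. Their power series appears in Steinbrecher and Shaw 2008 [13], and Pedersen 2023 [12] treats small shapes at a fixed quantile level. Large shapes are treated in Temme 1992 [15] and Nemes and Olde Daalhuis 2019 [10]. The main additional tool here is a continuation to complex shapes, including a full neighbourhood of $a=0$, with bounds valid up to the upper end of the quantile range.

We write $\mathbb D$ for the open unit disc, $\gamma$ for Euler's constant, and $\Phi,\phi$ for the standard normal distribution and density. Constants $C$ may change from line to line.

## 2 The Gamma quantile at complex shapes

**Proposition 1 (Continuation in the shape).** *For every $a_0\ge0$ there are a disc $U\subset\mathbb C$ centred at $a_0$ and a holomorphic function $R(a,w)=\sum_{k\ge1}b_k(a)w^k$ on $U\times\mathbb D$ with the following properties. For real $a>0$ in $U$,*
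$$Q_a(v)=R(a,v^{1/a}),\qquad b_k(a)>0. \tag{1}$$
*Moreover $b_1(a)=\Gamma(1+a)^{1/a}$, with $b_1(0)=e^{-\gamma}$, and on $U\times\mathbb D$*
$$|\partial_wR(a,w)|\le\frac{C}{1-|w|},\qquad |R(a,w)|\le C\log\frac1{1-|w|},\qquad |b_k(a)|\le C. \tag{2}$$

*Proof.* For $\operatorname{Re}a>-1$ and $x\in\mathbb C$ let
$$m_a(x)=\sum_{n\ge0}\frac{x^n}{(a+1)\cdots(a+n)}.$$
For $a>0$ we have the classical identity $F_a(x)=x^ae^{-x}m_a(x)/\Gamma(1+a)$. Put $\psi_a=F_a^{1/a}$ for $a>0$, and $\psi_0(x)=\exp(-\int_x^\infty e^{-t}dt/t)$. Each $\psi_a$ is an increasing bijection from $[0,\infty)$ to $[0,1)$ with logarithmic derivative $1/(xm_a(x))$. Hence, with $b_1$ as stated,
$$\psi_a(x)=\frac{x}{b_1(a)}\exp\int_0^x\Big(\frac1{m_a(t)}-1\Big)\frac{dt}t .$$
The right side is holomorphic near $(a_0,0)$. Its local inverse $R(a,w)$ satisfies
$$w\,\partial_wR=R\,m_a(R). \tag{3}$$
For real $a\ge0$, comparing coefficients in (3) gives $b_k(a)>0$ by induction. Since $\psi_a^{-1}$ is real analytic on $[0,1)$, Pringsheim's theorem shows that the series converges on $\mathbb D$ and represents $\psi_a^{-1}$. This proves (1).

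*Continuation away from $w=1$.* Let $|\omega|=1$, $\omega\ne1$, and $y(r)=|R(a_0,r\omega)|$. Positivity of the coefficients gives $y(1/2)<R(a_0,1/2)$. So $y(1/2)\le R(a_0,\theta/2)$ for some $0<\theta<1$. By (3), the locally Lipschitz function $y$ satisfies $ry'\le y\,m_{a_0}(y)$ almost everywhere, while $r\mapsto R(a_0,\theta r)$ satisfies the corresponding equality. Comparison gives
$$y(r)\le R(a_0,\theta)<\infty,\qquad 1/2\le r<1.$$

Let $\varphi_a^t$ be the flow of $\dot x=xm_a(x)$ in $\mathbb C$, in real time. For a fixed large $t$, the formula $R(a,w)=\varphi_a^t(R(a,e^{-t}w))$ continues $R$ holomorphically to the open set where the flow exists up to time $t$. By the bound on $y$, this set contains $\{a_0\}\times(\overline{\mathbb D}\setminus\{1\})$. Given $\eta>0$, put
$$Z_\eta=\overline{\mathbb D}\setminus\{e^{-s}:|s|<\eta\}.$$
By compactness, $R$ is holomorphic near $\overline U\times Z_\eta$ if $U$ is small enough.

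*Continuation near $w=1$.* For real $a,s>0$, the number $x=R(a,e^{-s})$ is the unique positive solution of $F_a(x)=e^{-as}$. This equation can be written as
$$x^{a-1}e^{-x}J(a,x)=\Gamma(1+a)\frac{1-e^{-as}}a,\qquad J(a,x)=\int_0^\infty(1+t/x)^{a-1}e^{-t}dt. \tag{4}$$
Now allow complex $|a-a_0|\le1/2$. Then $J\to1$ uniformly as $|x|\to\infty$ with $\operatorname{Re}x>0$. Take logarithms in (4):
$$x-(a-1)\log x-\log J(a,x)=-\log s-\log\Gamma(1+a)-\log\frac{1-e^{-as}}{as}.$$
Let $\operatorname{Re}s>0$, $|s|<2\eta$ and $\ell=\log(1/|s|)$. On the disc $|x-\ell|\le\ell/2$, the equation has the form $x-\ell=O(\log\ell)$. For small $\eta$, Rouché's theorem gives exactly one root $X(a,s)$ there, and it is simple. Thus $X$ is holomorphic, and real for real data. The left side of (4) has $x$-derivative $-x^{a-1}e^{-x}$, so
$$\partial_sX=-J(a,X)\,\frac{a}{e^{as}-1}=O(1/|s|).$$

Choose $U$ for this $\eta$. The functions $X(a,s)$ and $R(a,e^{-s})$ agree for real $a>0$ and $\eta<s<2\eta$. They therefore agree on the connected set $U\times\{\eta<|s|<2\eta,\ \operatorname{Re}s>0\}$, and together they define $R$ on $U\times\mathbb D$.

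Since $1-|e^{-s}|\le|s|$, the first bound in (2) follows. Radial integration gives the second. Cauchy's estimate for $\partial_wR$ on $|w|=k/(k+1)$ gives the third. ∎

Fix $L\ge16$ so large that $\{|a|\le1/L\}$ lies in the disc $U$ belonging to $a_0=0$.

**Lemma 1 (Uniqueness from bounded sets of shapes).** *Let $G$ be real analytic on $(0,\infty)$. Suppose that $G(1/\lambda)$ extends holomorphically to $\operatorname{Re}\lambda>L$ and is $O(|\lambda|)$ there. If $G$ vanishes on a bounded set $A$ with $\Sigma(A)=\infty$, then $G\equiv0$. The analyticity and growth assumptions hold for $G=\pi_f$ whenever $f\in\mathcal L^q$, $q>1$.*

*Proof.* If $A$ has a positive accumulation point, use the identity theorem. Otherwise the reciprocals of its elements form a sequence $\lambda_n\to\infty$ with $\sum1/\lambda_n=\infty$. These zeros violate the Blaschke condition for the bounded function $G(1/\lambda)/\lambda$, which must therefore vanish.

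For the last statement, (2) bounds $|R(a,v^{1/a})|$ by $-C\log(1-v^c)$ when $a\in U$ and $\operatorname{Re}(1/a)\ge c>0$. This majorant is integrable against $|f|$. ∎

The next lemma transfers information from Gamma prices to ordinary moments. It works because $e^\gamma<2$.

**Lemma 2 (Inversion at small shapes).** *Let $l\ge16$ and let $u$ satisfy $S=\sup_{\lambda\ge l}(\lambda+1)|u(\lambda)|<\infty$. Put $G(a)=\sum_kb_k(a)u(k/a)$. Then*
$$S\le19\sup_{0<a\le1/l}|G(a)|/a .$$

*Proof.* Write $\lambda=1/a$. Integrating (1) gives $\sum_kb_k(a)/(k\lambda+1)=a$. Separating the first term of $G$, we get
$$(\lambda+1)|u(\lambda)|\le\frac{1+a}{b_1(a)}\,\frac{|G(a)|}a+\Big(\frac{1+a}{b_1(a)}-1\Big)S .$$
Convexity of $\log\Gamma$ gives $b_1(a)\ge e^{-\gamma}$. Hence $(1+a)/b_1(a)\le\frac{17}{16}e^\gamma<1.9$. Take the supremum over $\lambda\ge l$. ∎

## 3 The premium for large shapes

Let $I(y)=y-1-\log y$. Let $\Lambda:\mathbb R\to(0,\infty)$ be the increasing real analytic solution of $I(\Lambda(t))=t^2/2$. Near zero,
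$$\Lambda(t)=\sum_{k\ge0}c_kt^k=1+t+\frac{t^2}3+\frac{t^3}{36}-\frac{t^4}{270}+\cdots .$$
Up to normalization, these are the coefficients of Stirling and Ramanujan (see O'Sullivan 2022 [11]). The signs of Stirling's coefficients are studied in Nemes 2013 [9]. We claim no novelty for the next two statements, which belong to the theory in [10, 15]. We prove them in the form needed, the first one in the Appendix.

**Lemma 3.** *$c_k\neq0$ for every $k\ge0$.*

**Proposition 2 (Temme's expansion).** *There are real analytic functions $\Lambda_0=\Lambda,\Lambda_1,\dots$ on $\mathbb R$ such that, for every $N\ge1$, uniformly in $|z|\le\sqrt a$ as $a\to\infty$,*
$$\frac{Q_a(\Phi(z))}a=\sum_{j=0}^Na^{-j}\Lambda_j(z/\sqrt a)+O(a^{-N}).$$

*Proof.* The distribution $y\mapsto F_a(ay)$ has density proportional to $e^{-aI(y)}/y$. Insert the formal series $y=\sum_ja^{-j}\Lambda_j(t)$ into
$$I(y)-\frac{t^2}2=\frac1a\Big(\log\frac{\partial_ty}y-\sum_{j\ge0}C_ja^{-j}\Big). \tag{5}$$
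At order $a^{-j}$, $j\ge1$, this reads $I'(\Lambda)\Lambda_j=\Theta_j-C_{j-1}$. Here $\Theta_j$ is real analytic and depends only on $\Lambda_0,\dots,\Lambda_{j-1}$. The only zero of $I'(\Lambda(t))$ is a simple one at $t=0$. So the choice $C_{j-1}=\Theta_j(0)$ defines a real analytic $\Lambda_j$.

For large $a$, the truncation $y_N=\sum_{j\le N}a^{-j}\Lambda_j$ is positive and increasing on $[-3,3]$, and it satisfies (5) there up to $O(a^{-N-1})$. Consequently
$$\frac d{dt}F_a(ay_N(t))=D_a\sqrt a\,\phi(\sqrt a\,t)\,(1+O(a^{-N}))$$
with a constant $D_a$. By Chernoff's bound, the mass of $F_a$ outside $[ay_N(-3),ay_N(3)]$ is $O(e^{-9a/2})$. Integration gives first $D_a=1+O(a^{-N})$, and then
$$F_a(ay_N(t))=\Phi(\sqrt a\,t)(1+O(a^{-N})),\qquad -2\le t\le0.$$
The same relation holds between the upper tails for $0\le t\le2$. As $(\log\Phi)'$ is bounded away from zero on $(-\infty,1]$, we obtain
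$$\Phi^{-1}\big(F_a(ay_N(t))\big)=\sqrt a\,t+O(a^{-N}),\qquad |t|\le2.$$
The claim follows because $y_N'$ is uniformly bounded. ∎

For $f\in\mathcal L^q$, $q>1$, put $\mu_k(f)=\int_0^1\Phi^{-1}(v)^kf(v)\,dv$.

**Corollary 1 (Large shapes detect every difference).** *Let $f\in\mathcal L^q$, $q>1$. If $\mu_j(f)=0$ for all $j<k$, then*
$$\pi_f(a)=a^{1-k/2}\big(c_k\mu_k(f)+O(a^{-1/2})\big),\qquad a\to\infty. \tag{6}$$
*In particular, if $f\ne0$, then $\pi_f(a)\neq0$ for all large $a$.*

*Proof.* Proposition 2 and Taylor's formula give, for $|z|\le\sqrt a$,
$$Q_a(\Phi(z))/a=c_kz^ka^{-k/2}+p_a(z)+O\big(a^{-(k+1)/2}(1+|z|)^{k+1}\big).$$
Here $p_a$ is a polynomial of degree less than $k$ with bounded coefficients. Integrate against $f(\Phi(z))\phi(z)\,dz$. By Hölder's inequality, the region $|z|>\sqrt a$ contributes an exponentially small amount, since $Q_a/a$ is bounded in every $\mathcal L^p$, $p<\infty$, for $a\ge1$. This proves (6).

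Hölder's inequality also shows that $f(\Phi(z))\phi(z)\,dz$ has all exponential moments, so its Fourier transform is entire. If $f\ne0$, there is thus a least $k$ with $\mu_k(f)\ne0$. Apply (6) and Lemma 3. ∎

## 4 Identification of the distortion density

We first construct perturbations that the prices cannot see. Annihilating every monomial $v^{k/a}$ in (1) is impossible, since for a single $a$ these already span a dense subspace. Instead we make the terms of the series cancel each other.

**Proposition 3 (Invisible perturbations).** *Let $\Sigma(A)<\infty$ and $r>0$. There is an infinite dimensional space of real functions $f\in C^1[0,1]$ with*
$$f(0)=0,\qquad |f'(v)|\le C_fv^r,\qquad\int_0^1f=0,\qquad \pi_f(a)=0\ \text{ for all }a\in A.$$

*Proof.* Put $\sigma=r+2$ and $c=\max\{L,4(\sigma+1)\}$. Let $\mathbb H_x$ denote the Hardy space $H^2$ of the half-plane $\operatorname{Re}\lambda>x$.

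*Parametrization.* By the Paley–Wiener theorem, each $W\in\mathbb H_{-\sigma}$ has the form $\int_0^\infty e^{-(\lambda+\sigma)t}w(t)\,dt$ with $w\in L^2(0,\infty)$. For an integer $N\ge2$, let $n_N(t)=t^{N-1}e^{-t}/(N-1)!$ on $t\ge0$, and set
$$f(v)=v^{\sigma-1}(w*n_N)(-\log v).$$
The convolution and its derivative are bounded and continuous. So $f\in C^1[0,1]$, $f(0)=0$ and $f'=O(v^r)$. Moreover
$$\int_0^1v^\lambda f(v)\,dv=(\lambda+\sigma+1)^{-N}W(\lambda).$$
By (1), for real $\lambda>c$,
$$\pi_f(1/\lambda)=b_1(1/\lambda)\,(\lambda+\sigma+1)^{-N}\,(W+TW)(\lambda), \tag{7}$$
where
$$TW(\lambda)=\sum_{k\ge2}\frac{b_k(1/\lambda)}{b_1(1/\lambda)}\Big(\frac{\lambda+\sigma+1}{k\lambda+\sigma+1}\Big)^NW(k\lambda).$$
On $\operatorname{Re}\lambda>c$, the quotients $b_k/b_1$ are holomorphic and uniformly bounded by Proposition 1. The bracket has modulus at most $5/(4k)$. Hence
$$\|T\|_{\mathbb H_{-\sigma}\to\mathbb H_c}\le C\sum_{k\ge2}\Big(\frac5{4k}\Big)^N\longrightarrow0\qquad(N\to\infty).$$

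*Interpolation.* Let $\lambda_n$ be those numbers $1/a$, $a\in A$, which exceed $c+1$. Only finitely many shapes are left out. As $\sum1/\lambda_n<\infty$, the Blaschke product
$$B(\lambda)=\prod_n\frac{\lambda_n-\lambda}{\lambda_n+\lambda+2\sigma}$$
converges, and $|B|\le1$ on $\operatorname{Re}\lambda>-\sigma$. On the line $\operatorname{Re}\lambda=c$,
$$|B|\ge\prod_n\frac{\lambda_n-c}{\lambda_n+c+2\sigma}>0.$$
For $V\in\mathbb H_c$, split the $L^2$ function $V/B$ on this line as $V_++V_-$, with $V_+$ and $V_-$ in the Hardy spaces of the right and left half-planes. Define
$$EV=V-BV_+\ \text{ on }\operatorname{Re}\lambda>c,\qquad EV=BV_-\ \text{ on }-\sigma<\operatorname{Re}\lambda<c .$$
The two pieces have the same $L^2$ boundary values on the line, so they join holomorphically by Morera's theorem. Thus $E:\mathbb H_c\to\mathbb H_{-\sigma}$ is bounded and independent of $N$, and $EV(\lambda_n)=V(\lambda_n)$.

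*Solution.* Choose $N$ with $\|ET\|<1$. For any $W_0\in\mathbb H_{-\sigma}$ let $W=(\mathrm{Id}+ET)^{-1}(BW_0)$. Then $(W+TW)(\lambda_n)=0$, so $\pi_f(1/\lambda_n)=0$ by (7). The map $W_0\mapsto f$ is linear and injective. The omitted shapes and $\int f=0$ impose only finitely many more linear conditions. Taking real and imaginary parts finishes the proof. ∎

**Theorem 1 (Müntz criterion for Gamma losses).** *For $A\subset(0,\infty)$ and $1\le p<\infty$, the following are equivalent.*

1. *$\Sigma(A)=\infty$.*
2. *Two densities in $\mathcal H_+$ with the same premia for all $a\in A$ are equal.*
3. *The functions $Q_a$, $a\in A$, span a dense subspace of $\mathcal L^p(0,1)$.*

*If $\Sigma(A)<\infty$, every $h\in\mathcal H_+\cap C^1(0,1)$ with $h'(v)\ge cv^r$ for some $c,r>0$ shares these premia with infinitely many other densities in $\mathcal H_+$.*

*Proof.* Let $\Sigma(A)=\infty$, and let $f\in\mathcal L^q$, $q>1$, satisfy $\pi_f=0$ on $A$. If $A$ is unbounded, Corollary 1 gives $f=0$. If $A$ is bounded, Lemma 1 gives $\pi_f\equiv0$, and Corollary 1 applies again. This proves statement 2, and statement 3 follows by duality.

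Let $\Sigma(A)<\infty$ and take $f\ne0$ from Proposition 3. It annihilates the span, so statement 3 fails. If $h'(v)\ge cv^r$, then $h+tf$ is a distortion density for all small $|t|$, with the same premia on $A$. The choice $h(v)=2v$ shows that statement 2 fails. ∎

**Example.** The shapes $1/n$ identify every density of $\mathcal H_+$, and the shapes $1/n^2$ do not. The latter fail for each Wang distortion and each power distortion with exponent $s\ne1$. Portfolios of $n$ independent standard exponential claims identify the densities of $\mathcal H_+$ along any infinite set of sizes $n$, however sparse.

For a Wasserstein ball of order $p$ and radius $\epsilon$, the robust premium is $\pi_h(F)+\epsilon\|h\|_q$, with $p,q$ conjugate. This is the value obtained in the proofs of [4, Section 6].

**Corollary 2 (Separating distortion from ambiguity).** *Fix $1\le p<\infty$ and let $A$ be bounded with $\Sigma(A)=\infty$. The robust premia of the $F_a$, $a\in A$, determine both $h\in\mathcal L^q$ and $\epsilon$.*

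*Proof.* Suppose two pairs give the same prices, and let $f$ be the difference of their densities. Then $\pi_f$ is constant on $A$, and hence on $(0,\infty)$ by Lemma 1. The constant is zero, because $\|Q_a\|_p^p=\Gamma(a+p)/\Gamma(a)\to0$ as $a\to0$. By Theorem 1 the densities agree, and then so do the radii. ∎

**Proposition 4 (Integrability is needed).** *There are an unbounded set $A$ and two different densities in $\mathcal H$ with the same premia on $A$.*

*Proof.* Let $h_\alpha=(1-\alpha)^{-1}\mathbf 1_{[\alpha,1)}$ be the AV@R density. As in the Kusuoka representation, we identify a signed measure $K$ on $[0,1)$ with the function $\int h_\alpha\,dK(\alpha)$, which determines it. Each functional $K\mapsto\pi_K(a)$ is bounded for the norm
$$\|K\|=\int\big(1-\log(1-\alpha)\big)\,d|K|(\alpha).$$
We construct shapes $a_n\uparrow\infty$ and finitely supported measures $K_n$ annihilated by
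$$\mu_0,\ \mu_1,\ \mu_2,\ \pi(a_1),\dots,\pi(a_n). \tag{8}$$
Start with any such $K_0$ of norm one.

The functions $1,\Phi^{-1},(\Phi^{-1})^2,Q_{a_1},\dots,Q_{a_n}$ have different orders as $v\to0$, so they are linearly independent. Hence there are finitely supported measures $D_0,D_1,D_2,E_1,\dots,E_n$ dual to (8). For large $a$ put $\alpha=\Phi(\sqrt a)$ and
$$\Delta=\delta_\alpha-\sum_{k=0}^2\mu_k(h_\alpha)D_k-\sum_{j=1}^n\pi_{h_\alpha}(a_j)E_j .$$
The functionals (8) annihilate $\Delta$. As $a\to\infty$, we have $\mu_k(h_\alpha)\sim a^{k/2}$ and $\|\delta_\alpha\|\sim a/2$. So $\pi_{h_\alpha}(a_j)$ and $\|\Delta\|$ are $O(a)$. By (6),
$$\pi_{D_k}(a)\sim c_ka^{1-k/2},\qquad \pi_{E_j}(a)\to0,\qquad \pi_{K_n}(a)\to0.$$
Also $\pi_{h_\alpha}(a)\ge Q_a(\alpha)\sim a\Lambda(1)$ by Proposition 2. Therefore
$$\liminf_{a\to\infty}\pi_\Delta(a)/a\ge\Lambda(1)-7/3>0,$$
where the last inequality holds because $I(7/3)<0.49<1/2$.

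Put $K_{n+1}=K_n-\big(\pi_{K_n}(a)/\pi_\Delta(a)\big)\Delta$, with $a=a_{n+1}$ so large that $\|K_{n+1}-K_n\|\le2^{-n-2}$. The limit $K$ is nonzero, has total mass zero, and satisfies $\pi_K(a_n)=0$ for all $n$. Its normalized positive and negative parts give the two densities. ∎

## 5 Identification from finitely many prices

Step functions include the AV@R densities and the reinsurer's density reported in [4]. For Chebyshev systems, it is classical that positive measures with few atoms are determined by finitely many moments (Karlin and Studden 1966 [6]). The following analogue uses no Chebyshev property, and the competing densities range over all of $\mathcal H$.

**Theorem 2 (Characterization of step densities).** *Let $A$ be bounded with $\Sigma(A)=\infty$, and let $h\in\mathcal H$. The following are equivalent.*

1. *$h$ is a step function with finitely many steps.*
2. *For some finite $A_0\subset A$, no other density in $\mathcal H$ has the same premia on $A_0$.*
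3. *For some finite $A_0\subset A$ and some $C$, every $\tilde h\in\mathcal H$ satisfies*
$$\int_0^1\frac{|H(v)-\tilde H(v)|}{1-v}\,dv\le C\max_{a\in A_0}|\pi_h(a)-\pi_{\tilde h}(a)| .$$

*Proof.* Clearly 3 implies 2.

*2 implies 1.* Suppose that the measure $dh$ on $(0,1)$ has infinite support. Choose $|A_0|+2$ disjoint compact intervals $J_i\subset(0,1)$ of positive mass, and put $f_i(v)=dh(J_i\cap(0,v])$. Some nonzero $f=\sum t_if_i$ with $|t_i|\le1$ satisfies $\int f=0$ and $\pi_f=0$ on $A_0$. Then $h+f$ is another density in $\mathcal H$ with the same premia.

*1 implies 3.* Let $h$ be constant between the nodes $0<\alpha_1<\dots<\alpha_n<1$, adding a node if necessary so that $n\ge1$. Choose distinct $a_j\in A$ with $\sum a_j=\infty$. Note that $\pi_h(a)=\int(1-H)Q_a'$. If statement 3 fails, there are $h_m\in\mathcal H$ and positive multiples $d_m$ of $H-H_m$ with
$$\int_0^1\frac{|d_m(v)|}{1-v}\,dv=1,\qquad\Big|\int_0^1d_mQ_{a_j}'\Big|\le\frac1m\quad(j\le m). \tag{9}$$

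*A nonzero limit.* Each $d_m$ vanishes at $0$ and $1$ and is concave between consecutive nodes. Concave functions with bounded $\mathcal L^1$ norms on an interval are uniformly bounded above, and uniformly bounded on compact subsets of its interior. Hence the functions $\rho_m=d_m/(1-v)$ are

- uniformly bounded near $0$, because $d_m(0)=0$;
- uniformly bounded above near each $\alpha_i$;
- nondecreasing on $(\alpha_n,1)$, and so uniformly bounded below near $1$.

Along a subsequence, $\rho_m$ converges to some $\rho$ locally uniformly between the nodes. We may also assume weak convergence on $[0,1]$ of the positive and negative parts. By the listed bounds,
$$\rho_m^+dv\to\rho^+dv+\kappa\delta_1,\qquad\rho_m^-dv\to\rho^-dv+\sum_i\kappa_i\delta_{\alpha_i},$$
with $\kappa,\kappa_i\ge0$. These limits are mutually singular. Their difference $\nu$ therefore has total variation one.

*The limit annihilates all shapes.* Let $\chi(a,v)=(1-v)Q_a'(v)$. This is the reciprocal hazard rate of $F_a$ at $Q_a(v)$, so it extends continuously by $\chi(a,1)=1$. By Proposition 1, for $v<1$,
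$$\chi(1/\lambda,v)=(1-v)\lambda v^{\lambda-1}\partial_wR(1/\lambda,v^\lambda),\qquad|\chi(1/\lambda,v)|\le C|\lambda|v^{\operatorname{Re}\lambda-1}. \tag{10}$$
This gives a holomorphic extension, with the stated bound, to $\operatorname{Re}\lambda>L$ and to a complex neighbourhood of each $\lambda>0$.

Put $G(a)=\int\chi(a,v)\,d\nu(v)$. The $\rho_m$ are uniformly bounded near $0$, where $\chi$ is integrable. So we may pass to the limit in (9) and get $G(a_j)=0$ for all $j$. By (10), Lemma 1 applies, and $G\equiv0$.

*Contradiction.* The functions $\chi(a,\cdot)/a$ are probability densities. By (10), they tend to zero uniformly on every $[0,\beta]$, $\beta<1$, as $a\to0$. For $\alpha_n<\beta<1$ this gives
$$0=\frac{G(a)}a=\frac\kappa a+\int_\beta^1\rho(v)\frac{\chi(a,v)}a\,dv+o(1).$$
As $\rho$ is nondecreasing on $(\alpha_n,1)$, the integral tends to $\rho(1-)\in(-\infty,\infty]$. Hence $\kappa=0$ and $\rho$ is bounded near $1$. It follows that
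$$u(\lambda)=\lambda\int v^{\lambda-1}(1-v)\,d\nu(v)=O(1/\lambda).$$
By (1) and positivity of the coefficients, $G(a)=\sum_kb_k(a)u(k/a)$ for $a\le1/16$. Lemma 2 gives $u=0$ on $[16,\infty)$. By Weierstrass' theorem, $v^{15}(1-v)\,d\nu=0$. Since $\nu$ has no atom at $0$ or $1$, we get $\nu=0$, a contradiction. ∎

**Remark.** The set $A_0$ and the constant depend on $h$. The proof gives no bound for either.

## 6 Continuity of the distortion density w.r.t. the prices

We measure price errors relative to the expected loss $a$. Fix $M>1$ and $0<a^*\le\infty$. Let $\omega(\delta)$ be the supremum of $\|h_1-h_2\|_1$ over distortion densities $h_1,h_2\le M$ with
$$|\pi_{h_1}(a)-\pi_{h_2}(a)|\le\delta a\qquad\text{for all }0<a<a^* .$$
After Lemma 2, the upper bound below follows the polynomial method used for moment problems and Tauberian remainders (Talenti 1987 [14], Korevaar 2004 [7]).

**Theorem 3 (Exact order of stability).** *There are $c,C>0$, depending only on $M$ and $a^*$, such that*
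$$\frac c{\log(1/\delta)}\le\omega(\delta)\le\frac C{\log(1/\delta)},\qquad0<\delta\le\frac12 .$$

*Proof. Upper bound.* Let $f=h_1-h_2$, and fix an integer $l\ge16$ with $1/l<a^*$. Lemma 2 applies to $u(\lambda)=\int v^\lambda f$, since $|f|\le M$. It gives
$$\Big|\int_0^1jv^{j-1}f(v)\,dv\Big|\le19\delta,\qquad j\ge l+1. \tag{11}$$
The function $Y(v)=\int_0^v\operatorname{sgn}f$ is 1-Lipschitz, and $|Y(v)|\le v$. For $n>l$, Jackson's theorem gives a polynomial $p_n$ of degree at most $n$ with $\|Y-p_n\|_\infty\le C/n$. To remove its lowest powers, put
$$s_n(v)=\sum_{j=l+1}^n\binom njv^j(1-v)^{n-j}.$$
Then $0\le s_n\le1$. The identity $\binom nj=\frac{j+1}{n+1}\binom{n+1}{j+1}$ gives $v(1-s_n(v))\le(l+1)/(n+1)$. Thus $P=p_ns_n$ is divisible by $v^{l+1}$ and satisfies $\|Y-P\|_\infty\le C/n$.

The polynomial $P$ has degree at most $2n$ and is bounded on $[0,1]$ uniformly in $n$. By Bernstein's growth inequality and Cauchy's estimate, the moduli of its coefficients sum to at most $C^n$. Since $f$ has variation at most $2M$, (11) and integration by parts yield
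$$\|f\|_1=\int fP'+\int f\,(Y-P)'\le19\,C^n\delta+\frac{CM}n .$$
For small $\delta$, take $n$ to be the integer part of a small multiple of $\log(1/\delta)$. For the remaining $\delta$, use $\omega\le2$.

*Lower bound.* Divide $[1/4,1/2]$ into $2n$ equal intervals. Let $\tau_i$ be the tent function with slopes $\pm1$ on the $i$-th one, so that $\int\tau_i=1/(256n^2)$. Consider the polytope of all $t\in[-1,1]^{2n}$ for which $f=\sum t_i\tau_i$ is orthogonal to the polynomials of degree less than $n$. At a vertex, at least $n$ coordinates equal $\pm1$. The corresponding $f$ satisfies
$$|f'|\le1,\qquad\int f=0,\qquad\frac1{256n}\le\|f\|_1\le\frac1{128}.$$
By (1), $Q_a$ is holomorphic on the disc $|v-3/8|\le1/4$. Positivity of the coefficients and Markov's inequality bound it there by $Q_a(5/8)\le8a/3$. So its Taylor polynomial of degree $n-1$ at $3/8$ has error at most $\frac{16}3a2^{-n}$ on $[1/4,1/2]$. Hence $|\pi_f(a)|\le a2^{-n}$ for every $a>0$.

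Let $\theta=\min\{1,M-1\}$. Both $h_1(v)=1+\theta(2v-1)$ and $h_2=h_1+\theta f$ are distortion densities bounded by $M$. The choice $n=\lceil\log_2(1/\delta)\rceil$ gives $\omega(\delta)\ge\theta/(256n)$. ∎

## 7 Conclusions

Gamma losses identify the densities of $\mathcal H_+$ exactly when their distinct shapes have an infinite sum. For uniformly bounded densities the worst case stability is logarithmic, even if every shape is quoted. A finite step density is determined by finitely many prices from any interval of shapes, with a Lipschitz estimate for its distortion distribution.

We have treated the loss distributions as known, so the sampling error in the experiment of [4] is not covered. We also leave open whether the premia of all Gamma laws together separate two densities that both lie in $\mathcal H\setminus\mathcal H_+$.

## Appendix

**Proof of Lemma 3.** We have $c_0=c_1=1$ and $c_2=1/3$, so let $k\ge3$. The function $x=\log\Lambda(t)$ satisfies $e^x-1-x=t^2/2$, and thus $\Lambda=1+x+t^2/2$. Lagrange inversion gives
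$$kc_k=[x^{k-1}]\Big(\frac{2(e^x-1-x)}{x^2}\Big)^{-k/2}.$$
With $x=3u$, the expression in parentheses becomes $1+u+\sum_{j\ge2}e_ju^j$, where $e_j=2\cdot3^j/(j+2)!$. Expanding around $1+u$, we obtain
$$3^{k-1}kc_k=\sum_{r\ge0}\ \sum_{\substack{j_1,\dots,j_r\ge2\\ d=j_1+\dots+j_r\le k-1}}e_{j_1}\cdots e_{j_r}\binom{-k/2}r\binom{-k/2-r}{k-1-d}.$$
The term with $r=0$ is $\binom{-k/2}{k-1}\ne0$. We show that every other term has a strictly larger 3-adic valuation $\operatorname{ord}_3$. The ratio of such a term to the first is
$$\pm\frac{e_{j_1}\cdots e_{j_r}}{r!}\cdot\frac{(k-1)(k-2)\cdots(k-d)}{\prod_{i=2}^{d-r+1}(3k/2-i)}. \tag{12}$$

A factor $3k/2-i$ is a 3-adic unit unless $i=3m$, in which case it equals $\frac32(k-2m)$. Since $2m\le d$, the factor $k-2m$ also occurs in the numerator. So the second fraction in (12) has valuation at least $-(d-r+1)/3$.

Legendre's formula gives $\operatorname{ord}_3(n!)\le(n-1)/2$ for $n\ge1$. Hence $\operatorname{ord}_3e_j\ge(j-1)/2\ge(2j+1)/6$ for $j\ge4$. The lower bound $(2j+1)/6$ also holds for $e_2=3/4$ and $e_3=9/20$. The valuation of (12) is therefore at least
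$$\frac{2d+r}6-\frac{r-1}2-\frac{d-r+1}3=\frac16>0 .$$
A finite sum with a unique term of least valuation is nonzero. ∎
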